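# Worst-Case Convergence Rates of Constraint-Based Relaxations of Approximate Linear Programs for Commodity Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based relaxations of approximate linear programs for commodity storage keep the first $k$ futures prices in a look-up table and average out the next price using weights chosen by the modeler. They are known to be accurate, for $k\le2$, when the correlation matrix of the multimaturity Black model approaches certain matrices of rank one or two. We ask what a larger $k$ achieves when correlations are unrestricted. For a fixed asset and spot prices with bounded second moments, weighting by the true conditional distribution gives a valuation error of $O(1/k)$ per stage. The greedy policy, without reoptimization, loses $O(1/\sqrt k)$ per stage. Both rates are attained over long horizons for an undiscounted asset that has trading costs and can be filled or emptied in one stage. For this asset, the relaxations that use the conditional mean do not converge in the worst case. Their greedy policies can lose a constant per stage for every $k$, and for $k\ge2$ their valuations can grow exponentially in the square root of the horizon. In contrast, setting the omitted price to zero gives a greedy loss of $O(1/k)$ per stage, and no weights have a better worst-case order.

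*Keywords:* approximate linear programming; dynamic programming; commodity storage; real options; worst-case analysis

## 1. Introduction

A merchant who operates a commodity storage asset observes a whole forward curve before each trade. The resulting Markov decision process (MDP) has one state variable for each remaining maturity. Lai et al. (2010) and Nadarajah, Margot, and Secomandi (2015; hereinafter NMS) approximate its value function by look-up tables that retain one or two prices.

NMS obtain these tables from *constraint-based* relaxations of an approximate linear program (ALP). Each relaxation is specified by a probability distribution for the first omitted price, which we call its weights. The true conditional distribution gives the model SADP. A point mass at the conditional mean gives ADP1 when the table has one price and ADP2 when it has two. ADP2 performs best in the experiments of NMS. They also show that the errors of these models vanish as the correlation matrix tends to suitable limits of rank one or, for ADP2, rank two.

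These findings suggest adding more prices to the table. We ask whether doing so works, how quickly, and with which weights. We seek answers that hold for every correlation matrix and that remain informative when the number of stages $N$ is much larger than the number of retained prices $k$.

Table 1 summarizes our findings. Our main result is the square-root rate in its second row. With the true conditional distribution, the relaxation values storage at the best rate that its input data allow, but its greedy policy converges more slowly. The family that contains ADP1 and ADP2 does not converge at all in the worst case. Replacing the conditional mean by just two random draws restores the square-root guarantee.

**Table 1.** Worst-case error per stage on the standard instances of §4, for long horizons

| Model | Weights for the omitted price | Valuation error | Greedy policy loss |
|---|---|---|---|
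| ADP($k$) | conditional mean | unbounded for $k\ge2$ | $\Theta(1)$ |
| SADP($k$) | conditional distribution | $\Theta(1/k)$ | $\Theta(1/\sqrt k)$ |
| ZADP($k$) | point mass at zero | $\Theta(1)$ | $\Theta(1/k)$ |

Known error bounds for ALPs and their relaxations (de Farias and Van Roy 2003, Desai et al. 2012, NMS) depend on how well the unknown value function can be approximated. So do the bounds of Van Roy (2006), who shows that the weights used in state aggregation can strongly affect the greedy policy. Soheili et al. (2026) propose an ALP relaxation that preserves the upper bound property. They give a convergence rate for this bound in the number of random basis functions, under discounting and on a compact state space. Our bounds contain no approximation error term and require no discounting, and we match their rates for valuations and greedy policies by examples.

Several of our tools have precedents. The orthogonality argument behind the square-root upper bound adapts ideas used for optimal stopping by Tsitsiklis and Van Roy (2001) and Van Roy (2010). The concavity of storage value functions and the description of a stage as a merge of sorted slopes are known (see, e.g., Secomandi 2010, Girard 2026). Cutting the horizon into blocks is a standard device. ZADP($k$) is a rolling horizon method, and we include it as a benchmark. Its rate parallels that of deterministic one-dimensional receding horizon control (Lin et al. 2012). Our square-root lower bound combines a Gaussian version of additive secret sharing (Karnin et al. 1983) with the classical fact that many successive projections can rotate a vector while barely shortening it (see, e.g., Kopecká and Paszkiewicz 2017). To the best of our knowledge, the first two rows of Table 1 are new.

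We introduce the models in §2. We state our error bounds in §3 and the lower bounds in §4. We conclude in §5. Appendices A and B contain the proofs.

## 2. Background Material

This section follows NMS, except that the table size is arbitrary and all cash flows and value functions are discounted to time zero.

### 2.1. Commodity Storage MDP

Stage $i\in\{0,\dots,N-1\}$ occurs at time $T_i$, with $T_0=0$. The stage $i$ price of the futures contract with maturity $T_j$ is $F_{i,j}$, and the spot price is $s_i:=F_{i,i}$. In the multimaturity Black model,

$$F_{i,j}=F_{0,j}\exp\big(z_j(T_i)-\tfrac12\operatorname{Var}z_j(T_i)\big).$$

The *drivers* $z_j$ are driftless, jointly Brownian motions with constant positive volatilities and a positive definite correlation matrix $\rho$. We write $\mathbb E_i$ for expectation given the Brownian history up to $T_i$. The conditional distribution of the next values of any set of futures prices depends only on the current values of those prices.

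The inventory set is $\mathcal X:=\{0,\dots,n\}$, and the initial inventory is $x_0$. The injection and withdrawal capacities are positive integers $m^I$ and $m^W$. In stage $i$, a unit is bought for $\bar s_i:=\delta^i(\alpha^Is_i+c^I)$ and sold for $\underline s_i:=\delta^i(\alpha^Ws_i-c^W)$. Here $\delta\in(0,1]$, $0<\alpha^W\le1\le\alpha^I$, and $c^I,c^W\ge0$. Moving from inventory $x$ to inventory $y$ thus earns $r_i(x,y):=\underline s_i(x-y)^+-\bar s_i(y-x)^+$. Define

$$(\mathcal T_if)(x):=\max\{r_i(x,y)+f(y):\ y\in\mathcal X,\ -m^W\le y-x\le m^I\}.$$

The exact value functions satisfy $V_i=\mathcal T_i\mathbb E_iV_{i+1}$, with $V_N=0$. We suppress price arguments and abbreviate $V_0(x_0)$ to $V_0$.

Our error bounds use the scale

$$\Gamma:=nP\sqrt\tau,\qquad P:=\max_i\big(\mathbb E[\bar s_i^2]\big)^{1/2},\qquad \tau:=\lceil n/m^I\rceil .$$

The integer $\tau$ is the number of stages needed to fill the asset. The scale $\Gamma$ does not depend on $\rho$.

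### 2.2. Constraint-Based ALP Relaxations with $k$ Prices

Fix $k\ge1$. The stage $i$ *window* is $W_i:=(F_{i,i},\dots,F_{i,i+k-1})$, with maturities beyond $N-1$ dropped. Given weights $p_i(\cdot\mid W_i)$ for the price $F_{i,i+k}$, set $\phi_N:=0$ and

$$\psi_i:=\mathcal T_i\mathbb E_i\phi_{i+1},\qquad \phi_i(x,W_i):=\int\psi_i(x,W_i,f)\,p_i(df\mid W_i).\tag{1}$$

When $i+k\ge N$, no price is omitted and $\phi_i:=\psi_i$.

For $k=1$, (1) is the recursion that solves the constraint-based ALP relaxation (NMS, Proposition 5.2). The differences $d_i:=\psi_i-\phi_i$ are the variables that relax the ALP constraints. The number $\phi_0:=\phi_0(x_0,W_0)$ is the optimal objective function value, which we call the *valuation*. As in §6 of NMS, we do not discretize prices. We consider four choices of weights.

- **SADP($k$)** uses the lognormal conditional distribution of $F_{i,i+k}$ given $W_i$.
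- **ADP($k$)** uses a point mass at the mean of this distribution.
- **SADP($k,R$)** uses the empirical distribution of $R$ independent draws from it. The draws are generated from $R$ standard normal variables per stage, which are independent across stages and of the market.
- **ZADP($k$)** uses a point mass at zero. A zero futures price remains zero.

The models SADP, ADP1, and ADP2 of NMS are SADP(1), ADP(1), and ADP(2).

Any weights define a *surrogate market*. In this market, the price with maturity $i+k$ enters at stage $i$ as a draw from $p_i(\cdot\mid W_i)$. It then follows the Black dynamics jointly with the other prices that have entered. By (1), $\psi_i$ is the exact value function of the surrogate market.

### 2.3. Greedy and Dual Bounds

The greedy policy chooses a maximizer in $\mathcal T_i\mathbb E_i\phi_{i+1}$, breaking ties by a fixed rule. We denote its value in the true market by LB. The dual bound is

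$$\mathrm{UB}:=\mathbb E\Big[\max\sum_{i}\big\{r_i(x_i,x_{i+1})+(\mathbb E_i\phi_{i+1})(x_{i+1})-\phi_{i+1}(x_{i+1})\big\}\Big],\tag{2}$$

where the maximum is over all feasible inventory paths from $x_0$. The penalty terms have mean zero under any nonanticipative policy, so $\mathrm{LB}\le V_0\le\mathrm{UB}$ (Brown et al. 2010). We do not consider reoptimization.

## 3. Error Bound Analysis

The results in this section hold for every asset and price model of §2.1 and for all $N$ and $k$. Proposition 3.1 bounds the errors of SADP($k$).

**Proposition 3.1.** *For SADP($k$):*

*(i) $|\phi_0-V_0|\le\Gamma N/(k+1)$.*

*(ii) $\mathrm{UB}-\mathrm{LB}\le\Gamma N/\sqrt{k+1}$.*

*(iii) If $(\rho^{-1})_{ij}=0$ whenever $|i-j|>k$, then $\mathrm{LB}=\phi_0$, and hence $V_0-\mathrm{LB}\le\Gamma N/(k+1)$.*

For given $\Gamma$, the number of prices needed for a target accuracy per stage therefore depends on neither the horizon nor the correlations.

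Part (ii) rests on a property of the relaxation variables. The linear program requires only that they average to zero. We show that they also satisfy an implicit budget: over any $k+1$ consecutive stages, the sum of their mean squared slopes in inventory is bounded independently of $k$.

Part (iii) covers, for example, $\rho_{ij}=\lambda^{|i-j|}$ with $0<\lambda<1$. For such correlations the SADP valuation is a lower bound on the value of storage.

ADP($k$) is cheaper than SADP($k$) because it evaluates $\psi_i$ at only one value of the omitted price. Proposition 3.2 shows that two random values preserve the guarantee in part (ii), up to a factor of $\sqrt3$.

**Proposition 3.2.** *For SADP($k,R$) with $R\ge2$, the expectation of $\mathrm{UB}-\mathrm{LB}$ over the draws is at most*

$$\sqrt{\frac{R+1}{R-1}}\cdot\frac{\Gamma N}{\sqrt{k+1}}.$$

Proposition 3.3 gives our benchmark.

**Proposition 3.3.** *For ZADP($k$), $\mathrm{UB}-\mathrm{LB}\le\Gamma N/(k+1)$.*

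The slopes of the ZADP($k$) relaxation variables are all nonnegative, which leads to a budget on their sum rather than on the sum of their squares. However, the ZADP($k$) valuation counts only the first $k$ stages. Its error is thus of order $N$ when the horizon is long and $V_0$ is of order $N$, as with a strongly seasonal forward curve.

## 4. Tightness Analysis

All our lower bounds use one asset. A *standard instance* has

$$n=m^I=m^W=1,\quad x_0=0,\quad \alpha^I=\alpha^W=\delta=1,\quad c^I=c^W=1,\quad T_i=i,$$

and any price model of §2.1 with $\mathbb E[s_i^2]\le25^2$ for all $i$. Then $\Gamma\le26$, and every policy loses $O(N)$. In this section, $c$ and $C$ are positive absolute constants, which we do not optimize.

Proposition 4.1 shows that the rate $1/k$ is a limit imposed by the available information.

**Proposition 4.1.** *Let $k\ge1$ and $N\ge Ck$.*

*(i) There are two standard instances whose values differ by at least $cN/k$ and that have the same initial forward curve, the same volatilities, and the same correlations $\rho_{ij}$ for $|i-j|\le k$.*

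*(ii) There is a standard instance on which a policy loses at least $cN/k$ whenever, for every $i$, its stage $i$ action depends only on the history of the prices with maturities up to $i+k$.*

The SADP($k$) valuation is the same on the two instances in part (i), so the rate in Proposition 3.1(i) is tight. Part (ii) applies to the greedy policy under any weights, so no weights improve on the rate in Proposition 3.3.

Proposition 4.2 shows that the SADP($k$) greedy policy does not achieve this rate.

**Proposition 4.2.** *For all $k\ge1$ and $N\ge Ck$, there is a standard instance on which SADP($k$) has $V_0-\mathrm{LB}\ge cN/\sqrt k$.*

The implicit budget lets the estimated marginal value of inventory change by about $1/\sqrt k$ per stage. In the surrogate market these changes are martingale increments and largely cancel. In the true market they can line up. In our instance, each window reveals one projection of a two-dimensional factor, and the direction of this projection rotates slowly. The greedy policy then fills and empties the asset at a loss about once every $\sqrt k$ stages, up to a constant factor.

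Proposition 4.3 concerns the conditional mean.

**Proposition 4.3.** *(i) For all $k\ge1$ and $N\ge Ck\ln(2k)$, there is a standard instance on which ADP($k$) has $V_0-\mathrm{LB}\ge cN$.*

*(ii) For all $k\ge2$ and $N\ge Ck$, there is a standard instance on which $V_0\le3N$ and ADP($k$) has $\phi_0\ge e^{\sqrt N/10}$.*

In part (i), ADP($k$) acts on each new signal because it does not anticipate that later signals will override it. In part (ii), each replacement of a lognormal price by its mean biases the logarithm of that price upward. A table with two or more prices can accumulate these biases. Both parts apply to ADP2.

## 5. Conclusions

The benefit of adding prices to a constraint-based ALP relaxation depends on its weights. On standard instances with long horizons, the true conditional distribution gives a worst-case valuation error of order $1/k$ per stage and a worst-case greedy loss of order $1/\sqrt k$. Zero weights give a better worst-case policy but a poor valuation. With the conditional mean, neither worst-case error vanishes as $k$ grows.

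Our lower bound instances are constructed rather than calibrated, so they do not conflict with the good performance of ADP2 on natural gas data. They show that this performance must depend on features of those data. We leave open the exact rate of the SADP($k$) dual bound alone and the effect of reoptimization on the rates in Table 1.

## Appendix A. Proofs for §3

For a function $f$ on $\mathcal X$, let $\nabla f\in\mathbb R^n$ have entries $\nabla f(x):=f(x)-f(x-1)$, and set $\nabla f(x):=0$ for $x>n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $\mathbb R^n$.

Let $V^{(h)}_i$ be the exact value function when trading is allowed only in stages before $h$. It is zero for $i\ge h$ and equals $V_i$ for $h\ge N$. It depends only on prices with maturities before $h$.

**Lemma A.1.** *Let $f$ and $f'$ be concave on $\mathcal X$. Then $\mathcal T_if$ is concave, and:*

*(i) $\|\nabla\mathcal T_if-\nabla\mathcal T_if'\|_q\le\|\nabla f-\nabla f'\|_q$ for $q=1,2$.*

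*(ii) $\nabla f\ge\nabla f'$ implies $\nabla\mathcal T_if\ge\nabla\mathcal T_if'$.*

*(iii) $\nabla f\ge0$ implies $0\le\nabla\mathcal T_if(x)\le\max\{\bar s_i,\nabla f(x+m^I)\}$.*

**Proof.** Define

$$(\mathcal Bf)(x):=\max\{f(x),f(x+1)-\bar s_i\},\qquad (\mathcal Sf)(x):=\max\{f(x),f(x-1)+\underline s_i\},$$

omitting infeasible terms. Because $\underline s_i\le\bar s_i$, selling and buying in the same stage is no better than making the net trade. Hence $\mathcal T_i=\mathcal S^{m^W}\mathcal B^{m^I}$.

The list $\nabla f$ is nonincreasing. By direct calculation, $\mathcal B$ inserts $\bar s_i$ into this sorted list and deletes the largest entry. Likewise, $\mathcal S$ inserts $\underline s_i$ and deletes the smallest entry. Sorting preserves componentwise order and is nonexpansive in both norms. This gives concavity, (i), and (ii).

For (iii), $\mathcal B$ preserves nonnegative slopes because $\bar s_i\ge0$, and $\mathcal S$ lowers no slope. Moreover, $\nabla\mathcal Bf(x)\le\max\{\bar s_i,\nabla f(x+1)\}$ and $\nabla\mathcal Sf(x)\le\max\{\underline s_i,\nabla f(x)\}$. Iterating these inequalities completes the proof. □

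Averaging preserves concavity and monotonicity. Thus $V_i^{(h)}$, $\psi_i$, and $\phi_i$ are concave and nondecreasing in inventory. For SADP($k,R$), unconditional expectations below also average over the draws.

**Lemma A.2.** *Let $J_i$ be $V_i^{(h)}$, or the function $\psi_i$ of SADP($k$) or SADP($k,R$). Then $\mathbb E\|\nabla J_i\|_2^2\le\Gamma^2/n$ and $\mathbb E\|\nabla J_i\|_1\le\Gamma$.*

**Proof.** Lemma A.1(iii) and Jensen's inequality give

$$\mathbb E[\nabla J_i(x)^2]\le P^2+\mathbb E[\nabla J_{i+1}(x+m^I)^2].$$

For SADP($k,R$), this step uses that each draw has the true conditional distribution. The last term vanishes after at most $\tau$ iterations, so $\mathbb E[\nabla J_i(x)^2]\le\tau P^2$. Summing over $x$ gives the first claim, and the Cauchy–Schwarz inequality gives the second. □

**Lemma A.3.** *Let $(x_i^g)$ be the greedy inventory path. Then $\mathrm{LB}=\phi_0+\sum_i\mathbb E[d_i(x_i^g)]$ and $\mathrm{UB}-\mathrm{LB}\le\sum_i\mathbb E\|\nabla d_i\|_1$. For SADP($k,R$), these relations hold conditionally on the draws.*

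**Proof.** Along any feasible path, the sum in (2) is at most

$$\sum_i\{\psi_i(x_i)-\phi_{i+1}(x_{i+1})\}=\phi_0+\sum_id_i(x_i).$$

Equality holds along the greedy path, where the penalties have mean zero. This proves the first claim. The second follows from $\max_xd_i(x)-\min_xd_i(x)\le\|\nabla d_i\|_1$. □

In the next three proofs we split the stages, starting from stage zero, into groups of $k+1$. If the last group is incomplete, its stages satisfy $i+k\ge N$, and so $d_i=0$ there.

**Proof of Proposition 3.1.** (i) By induction on $i$, the pair $(W_i,F_{i,i+k})$ has the same distribution in the true and surrogate markets.

Consider a group $\{t,\dots,h-1\}$. Let $J_i$ be $V_i$ in the true market or $\psi_i$ in the surrogate market. All prices with maturities before $h$ have entered by stage $t$, and from then on they have the same dynamics in both markets. The function $J_h$ is nondecreasing. The operator $\mathcal T_i$ is monotone and commutes with adding a constant. Backward induction from $h$ therefore gives, in either market,

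$$V_t^{(h)}(x)+\mathbb E_tJ_h(0)\le J_t(x)\le V_t^{(h)}(x)+\mathbb E_tJ_h(n).$$

Take expectations, with $x=x_0$ for the first group and $x=0$ for the others, and chain these inequalities. Let $S$ be the sum over groups of $\mathbb E[V_t^{(h)}(x)]$. It is the same in both markets. By Lemma A.2, $\mathbb E[J_h(n)-J_h(0)]\le\Gamma$, and this difference is zero for the last group. Hence both $V_0$ and $\phi_0$ lie in $[S,\,S+\Gamma N/(k+1)]$.

(ii) Consider $k+1$ consecutive stages $m-k,\dots,m$. For each such stage $i$, the function $V_i^{(m)}$ depends only on $W_i$. Define

$$a_i:=\mathbb E\|\nabla\phi_i-\nabla V_i^{(m)}\|_2^2,\qquad b_i:=\mathbb E\|\nabla\psi_i-\nabla V_i^{(m)}\|_2^2.$$

Because $\phi_i=\mathbb E[\psi_i\mid W_i]$, orthogonality gives $b_i-a_i=\mathbb E\|\nabla d_i\|_2^2$. Lemma A.1(i) and Jensen's inequality give $b_i\le a_{i+1}$ for $i<m$. Since $V_m^{(m)}=0$, Lemma A.2 yields the budget

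$$\sum_{i=m-k}^m(b_i-a_i)\le b_m\le\Gamma^2/n.\tag{A1}$$

By the Cauchy–Schwarz inequality, $\sum_{i=m-k}^m\mathbb E\|\nabla d_i\|_1\le\Gamma\sqrt{k+1}$. There are at most $N/(k+1)$ complete groups, so the claim follows from Lemma A.3.

(iii) Under the stated condition, $z_{i+k}$ is a linear combination of $z_i,\dots,z_{i+k-1}$ plus a Brownian motion independent of all $z_j$ with $j<i+k$. Given the paths of the latter drivers, $F_{i,i+k}$ thus has distribution $p_i(\cdot\mid W_i)$. These paths determine $x_i^g$, so $\mathbb E[d_i(x_i^g)]=0$. Apply Lemma A.3 and part (i). □

**Proof of Proposition 3.2.** Condition on the draws of the stages after $i$, and let $\bar\psi_i:=\mathbb E[\psi_i\mid W_i]$. Set $q_i:=\nabla(\psi_i-\bar\psi_i)$ and $\zeta_i:=\nabla(\phi_i-\bar\psi_i)$, so that $\nabla d_i=q_i-\zeta_i$.

The vector $q_i$ has mean zero given $W_i$ and all the draws. The vector $\zeta_i$ is a function of $W_i$ and the draws, and it has mean zero over the stage $i$ draws. Also, $\mathbb E\|\zeta_i\|_2^2=\mathbb E\|q_i\|_2^2/R$. With $a_i$ and $b_i$ as above, it follows that

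$$b_i-a_i=(1-1/R)\,\mathbb E\|q_i\|_2^2,\qquad \mathbb E\|\nabla d_i\|_2^2=(1+1/R)\,\mathbb E\|q_i\|_2^2.$$

Inequality (A1) holds as before. The remaining steps are those of Proposition 3.1(ii). □

**Proof of Proposition 3.3.** Allowing one final trade at a zero spot price adds no value. By backward induction, $\phi_i=V_i^{(i+k)}$ and $\psi_i=V_i^{(i+k+1)}$. For $m-k\le i\le m$, Lemma A.1(i) and Jensen's inequality then give

$$\mathbb E\|\nabla d_i\|_1\le\mathbb E\|\nabla V_m^{(i+k+1)}-\nabla V_m^{(i+k)}\|_1.$$

We have $\nabla V_h^{(h+1)}\ge0=\nabla V_h^{(h)}$. By Lemma A.1(ii), $\nabla V_m^{(h)}$ is therefore nondecreasing in $h$. The right-hand sides thus telescope over $i=m-k,\dots,m$ to $\mathbb E\|\nabla V_m^{(m+k+1)}\|_1\le\Gamma$. Sum over the complete groups and apply Lemma A.3. □

## Appendix B. Proofs for §4

Let $\operatorname{clip}(v;a,b)$ be the point of $[a,b]$ nearest to $v$. On a standard instance $\nabla f$ is a scalar, and

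$$\nabla\mathcal T_if=\operatorname{clip}(\nabla f;\,s_i-1,\,s_i+1),\qquad(\mathcal T_if)(0)=f(0)+(\nabla f-s_i-1)^+.\tag{B1}$$

The greedy policy ends stage $i$ full if $\mathbb E_i\nabla\phi_{i+1}>s_i+1$. It ends the stage empty if $\mathbb E_i\nabla\phi_{i+1}<s_i-1$.

Except in Proposition 4.3(ii), our instances use the following conventions.

*Blocks.* We place as many consecutive blocks of $K$ stages as fit after stage $\lceil N/2\rceil$. For $N\ge10K$ there are at least $N/(4K)$ of them. A block occupies stages $t+1,\dots,t+K$, where $t\ge N/2$ and hence $t+K\le2t$. Within a block, index $j$ refers to stage or maturity $t+j$. Different blocks use independent Brownian motions.

*Quiet prices.* Unless stated otherwise, a futures price has initial value 3, and its driver is $\kappa$ times its own independent standard Brownian motion. We let $\kappa\to0$ with $N$ and $k$ fixed, and we write $o(1)$ for terms that tend to zero in $L^1$. The final instance uses a sufficiently small $\kappa>0$.

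In each construction the drivers are linearly independent, so $\rho$ is positive definite. For small $\kappa$, every spot price has $L^2$ norm at most $3e^2<25$.

**Proof of Proposition 4.1.** Let $K=k+4$. Maturities 1 and $K$ have initial values 2 and 4, respectively. Maturities 2 and $k+3$ have initial value 3 and volatility $1/\sqrt t$. Their correlation is 0 in the first instance and $1/2$ in the second. These maturities are $k+1$ apart, so the two instances agree in the data listed in part (i).

Let $A$ and $B$ be the futures prices for maturities 2 and $k+3$ at time $t$. Each is distributed as $3e^{Z-1/2}$, with $Z$ standard normal. Modify the cash flows by replacing these two spot prices with $A$ and $B$, and all other spot prices with their initial futures prices. This changes the value of any policy by at most $O(\sqrt{k/N})+o(1)$ per block. For large $C$, it therefore suffices to find a positive absolute gap per block under the modified cash flows.

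One can buy at 3 in the first stage of a block and sell at 3 in its last stage. Outside the blocks, one buys at 4 and sells at 2. Setting the inventory to zero outside the blocks and at their boundaries thus never lowers the total cash flow. The prices of a block are known when it starts. Hence the optimal value is the sum over blocks of $\mathbb E[G(A,B)]$, where $G$ is the deterministic value of one block started empty.

By (B1), the marginal value of inventory carried out of stage 2 is

$$\nu(B)=\operatorname{clip}\big(\operatorname{clip}(3;B-1,B+1);\,2,\,4\big).$$

Again by (B1), $G(A,B)$ equals a function of $B$ plus

$$(\nu-A-1)^++\big(\operatorname{clip}(\nu;A-1,A+1)-3\big)^+.$$

The derivative of this expression in $\nu$ is $\mathbb 1(A<\nu-1)$ for $\nu<3$ and $\mathbb 1(A<\nu+1)$ for $\nu>3$. Further, $\nu(B)=B+1$ on $[1,2]$, $\nu(B)=B-1$ on $[4,5]$, and $\nu$ is locally constant elsewhere. Therefore, for some functions $G_1$ and $G_2$,

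$$G(A,B)=G_1(A)+G_2(B)+\int_{[1,2]\cup[4,5]}\mathbb 1(A<\theta<B)\,d\theta.$$

The bivariate normal distribution function is strictly increasing in the correlation (Plackett 1954). Thus $\Pr(A<\theta<B)$ is strictly smaller in the second instance, by an amount that depends only on $\theta$. This proves (i).

For (ii), use the first instance. Let $x$ be the inventory that the policy carries out of stage 2. The pair $(A,x)$ is independent of $B$.

Suppose $A\in[1.4,1.6]$. The best cash flow in stages 1 and 2 is then $-(A+1)x$. If $x=0$ and $B\in[2,4]$, then $\nu=3$, and the policy falls short of $G$ by at least 0.4. If $x=1$ and $B\le1$, then $\nu=2$, and the same conclusion holds. The expected loss per block is at least

$$0.4\,\Pr(1.4\le A\le1.6)\,\min\{\Pr(2\le B\le4),\Pr(B\le1)\}>0.\qquad\square$$

The next two constructions begin each block with *decision stages* $j=1,\dots,L-1$. Define

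$$\beta_j:=0.5+0.4j/L,\qquad j=1,\dots,L.$$

The price that matures in decision stage $j$ has initial value $2+\beta_j$ for even $j$ and $4-\beta_j$ for odd $j$. Its volatility vanishes with $\kappa$. Up to $o(1)$, the purchase price is $3+\beta_j$ in even stages and the sale price is $3-\beta_j$ in odd stages. In both cases,

$$s_j+1\ge3+\beta_j-o(1),\qquad s_j-1\le3-\beta_j+o(1).\tag{B2}$$

**Lemma B.1.** *Let $M$ be the number of trades that the greedy policy makes in the decision stages of a block. Then $V_0-\mathrm{LB}\ge\sum_{\mathrm{blocks}}(\mathbb E[M]-3)/2-o(1)$.*

**Proof.** Up to $o(1)$, the spot prices in the decision stages lie in $[2.5,3.5]$. If the net inventory change over these stages is $\Delta$, the greedy policy earns at most $-3\Delta-M/2+o(1)$ in them.

Consider the policy that instead makes only the net trade, in stage $L-1$, and copies the greedy policy outside the decision stages. It is feasible and nonanticipative. It earns at least $-3\Delta-3/2-o(1)$ in the decision stages. □

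**Proof of Proposition 4.2.** We proceed in five steps.

*Step 1: The instance.* Let $L=L_0k$, where $L_0$ is a large absolute integer, and let $K=L+k$. Let $X(u)$ be a standard planar Brownian motion divided by $\sqrt t$. For an angle $\eta\in(0,1)$ chosen in Step 4, define

$$e_j:=(\cos j\eta,\sin j\eta),\qquad y_j:=\langle e_j,X(t+j)\rangle,\qquad j=1,\dots,L.$$

Set $w_1=\dots=w_{k-1}=0\in\mathbb R^2$. Determine $w_k,\dots,w_{K-1}$ recursively from

$$w_j+\dots+w_{j+k-1}=e_j,\qquad j=1,\dots,L.$$

Take $k$ further independent standard Brownian motions and subtract their average from each. Call the results $Y_1,\dots,Y_k$, and extend this sequence with period $k$. Any $k$ consecutive $Y_l$ sum to zero, and any $k-1$ consecutive ones are linearly independent.

With additional independent standard Brownian motions $Z_l$, give maturity $l<K$ the driver $\kappa^2\hat z_l$, where

$$\hat z_l:=Y_l/\kappa+\langle w_l,X\rangle+\kappa Z_l.$$

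Give maturity $K$ the driver $\langle e_L,X\rangle$. Choose its initial value so that $s_K=3\exp\langle e_L,X(t+K)\rangle$.

*Step 2: What a window reveals.* For $j\le L$, the window $W_j$ carries the same information as the Gaussian vector

$$(\hat z_j+\dots+\hat z_{j+k-1},\ \kappa\hat z_j,\dots,\kappa\hat z_{j+k-2})$$

evaluated at time $t+j$. This vector converges in $L^2$ to $(y_j,Y_j,\dots,Y_{j+k-2})$. The limit has a nonsingular covariance matrix, and its $Y$ coordinates are independent of $X$.

Let $y$ be any of $y_1,\dots,y_L$. It follows that the conditional mean and variance of $y$ given $W_j$ converge to those given $y_j$. Hence

$$\mathbb E[f(y)\mid W_j]=\mathbb E[f(y)\mid y_j]+o(1)\tag{B3}$$

for bounded Lipschitz $f$. Approximation in $L^1$ extends (B3) to bounded measurable $f$.

*Step 3: The marginal value in stage $L$.* Write $\mu_j:=\nabla\phi_j-3$ and $\xi:=\langle e_L,X(t+K-1)\rangle$. By (B1), $|\nabla\phi_K-s_K|\le1$. Thus $\mathbb E_{K-1}\mu_K$ lies between $F_{K-1,K}-4$ and $F_{K-1,K}-2$, where $F_{K-1,K}=3e^{\xi+1/(2t)}$. It is at least 1 if $\xi\ge2$, and at most $-1$ if $\xi\le-2$.

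The spot prices in stages $L,\dots,K-1$ are $3+o(1)$. Backward induction using (B1) gives

$$\mu_j\ge1-2\,\mathbb E_j[\mathbb 1(\xi<2)]-o(1),\qquad L\le j\le K-1.$$

To justify the conditioning on $W_j$ in this induction, note that $\mathbb E_j[\mathbb 1(\xi<2)]$ is a bounded function of $\langle e_L,X(t+j)\rangle$. For $j>L$, this variable is determined by $F_{j,K}$, which belongs to $W_j$. For $j=L$, it equals $y_L$, and (B3) applies.

Fix a smooth function $g:\mathbb R\to[0,1]$ with $g=1$ on $(-\infty,4]$ and $g=0$ on $[5,\infty)$. The increment $\xi-y_L$ is centered normal with variance at most 1. Hence $\mathbb E_L[\mathbb 1(\xi<2)]\le0.023$ when $y_L\ge4$, and

$$\mu_L\ge0.9-2g(y_L)-o(1).\tag{B4}$$

*Step 4: The marginal values in the decision stages.* Given $y_j$, the variable $y_{j+1}$ is normal with mean $y_j\cos\eta$ and variance at most $2\eta^2+1/t$. Given the full history at stage $j$, it is normal with mean $y_j':=\langle e_{j+1},X(t+j)\rangle$ and variance $1/t$.

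The functions $g''(y)$ and $yg'(y)$ are bounded. Taylor's theorem thus gives an absolute constant $C_0\ge1$ such that

$$\mathbb E[g(y_{j+1})\mid y_j]\le g(y_j)+C_0(\eta^2+1/t),\qquad \mathbb E_j[g(y_{j+1})]\le g(y_j')+C_0/t.\tag{B5}$$

Set $\eta:=(40C_0L)^{-1/2}$, and take $C$ large enough that $t\ge40C_0L$. We claim that

$$\mu_j\ge\beta_j-0.2/L-2g(y_j)-o(1),\qquad j=1,\dots,L.\tag{B6}$$

The case $j=L$ follows from (B4). If (B6) holds for $j+1$, then

$$\mathbb E_j\mu_{j+1}\ge\beta_j+0.2/L-2\,\mathbb E_j[g(y_{j+1})]-o(1).\tag{B7}$$

By (B1) and (B2),

$$\nabla\psi_j-3\ge\beta_j-2\,\mathbb E_j[g(y_{j+1})]-o(1).$$

Condition on $W_j$ and apply (B3) and (B5). Since $2C_0(\eta^2+1/t)\le0.1/L$, we obtain (B6) for $j$.

If $y_j'\ge5$, then (B5) and (B7) give $\mathbb E_j\mu_{j+1}\ge\beta_j+0.15/L-o(1)$. The same argument, with the signs in Steps 3 and 4 reversed, gives $\mathbb E_j\mu_{j+1}\le-\beta_j-0.15/L+o(1)$ if $y_j'\le-5$.

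Outside an event of vanishing probability, the greedy policy therefore ends every even decision stage with $y_j'\ge5$ full. It ends every odd decision stage with $y_j'\le-5$ empty.

*Step 5: Counting trades.* Consider the event that $|X(t)|\ge12$ and $|X(u)-X(t)|\le1$ for all $u\in[t,2t]$. By Brownian scaling, its probability is an absolute constant $\pi_0>0$.

On this event, $y_j'\ge5$ whenever $e_{j+1}$ is within angle $\pi/3$ of $X(t)$. Likewise, $y_j'\le-5$ whenever $e_{j+1}$ is within angle $\pi/3$ of $-X(t)$. During the decision stages, $e_{j+1}$ crosses these two arcs alternately, making at least $(L-2)\eta/\pi-2$ complete crossings. Because $\eta<1$, each crossing includes both an even and an odd stage. Hence

$$\mathbb E[M]\ge\pi_0\big((L-2)\eta/\pi-3\big)-o(1).$$

For large $L_0$ and small $\kappa$, the quantity $(\mathbb E[M]-3)/2$ is at least a positive absolute multiple of $\sqrt L$. There are at least $N/(8L)$ blocks, and $L=L_0k$. Lemma B.1 completes the proof. □

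**Proof of Proposition 4.3.** (i) For $k$ below any fixed constant, the claim follows from Proposition 4.1(ii). We may thus assume that $k$ is large. Let $L=\lfloor k/2\rfloor$ and $K=k+2L$.

For $l=1,\dots,L$, take independent standard Brownian motions $Z_l$ and $Z_l'$, and define two prices:

- *Signal $l$* has maturity $k+l$, initial value 3, and driver $\kappa(Z_l+\kappa Z_l')$.
- *Payoff $l$* has maturity $K+1-l$ and driver $Z_l/\sqrt t$. Its initial value is chosen so that its spot price is $3\exp\big(Z_l(t+K+1-l)/\sqrt t\big)$.

The payoffs thus mature in the reverse order of the signals. Signal $l$ enters at stage $l$, and it is independent of the window at that stage. Payoff $l$ enters at stage $2L+1-l$. Because $2L\le k$, the window then contains signal $l$, and its other prices are independent of this pair.

Fix a decision stage $j$ and let $\xi_j:=Z_j(t+j)/\sqrt t$. Start the surrogate market from the observed $(W_j,F_{j,j+k})$, and denote its expectation by $\tilde{\mathbb E}$. Then $\mathbb E_j\nabla\phi_{j+1}=\tilde{\mathbb E}\nabla\psi_{j+1}$.

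When a price enters at its conditional mean, its driver enters at

$$\mathbb E[z\mid W]+\tfrac12\operatorname{Var}(z\mid W).\tag{B8}$$

For $l>j$, the driver of signal $l$ therefore enters at $O(\kappa^2)$. The driver of payoff $l$ enters at the current driver of signal $l$ divided by $\kappa(1+\kappa^2)\sqrt t$, plus $O(\kappa^2)$. Consequently, if $s$ is the surrogate spot price of payoff $l\ge j$, then $\ln(s/3)$ is normal with variance at most $K/t\le4k/N$. Its mean is $o(1)$ for $l>j$ and $\xi_j+o(1)$ for $l=j$.

Let $m=K+1-j$ be the maturity of payoff $j$, and let $\theta=3+\beta_{j+1}\le3.9$. Iterating (B1) and using Jensen's inequality gives

$$\big(\theta-\mathbb E_j\nabla\phi_{j+1}\big)^+\le\sum_{j<i<m}\tilde{\mathbb E}(\theta-s_i-1)^++\tilde{\mathbb E}(\theta-s_m+1)^+.\tag{B9}$$

Suppose $\xi_j\ge2$. The terms for stages without a payoff are $o(1)$, either by (B2) or because the spot price is $3+o(1)$. The payoffs that mature before $m$ are those with $l>j$, and their terms vanish unless $s_i<2.9$. The last term vanishes unless $s_m<4.9$.

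By normal tail bounds, the right-hand side of (B9) is at most $C_1Le^{-c_1N/k}+o(1)$, for positive absolute constants $c_1$ and $C_1$. This is at most $0.2/L+o(1)$ when $N\ge Ck\ln(2k)$ and $C$ is large. Hence

$$\mathbb E_j\nabla\phi_{j+1}\ge3+\beta_j+0.2/L-o(1).$$

If instead $\xi_j\le-2$, use the mirror image of (B9) at the level $3-\beta_{j+1}\ge2.1$. Its payoff terms are at most $\tilde{\mathbb E}(s_i-3.1)^+$ and $\tilde{\mathbb E}(s_m-1.1)^+$, which satisfy bounds of the same form. Hence

$$\mathbb E_j\nabla\phi_{j+1}\le3-\beta_j-0.2/L+o(1).$$

Outside an event of vanishing probability, the greedy policy thus trades in stage $j+1$ for every even $j\le L-2$ with $\xi_j\ge2$ and $\xi_{j+1}\le-2$. The $\xi_j$ are independent centered normal variables with variance at least 1. For large $k$, the quantity $(\mathbb E[M]-3)/2$ is therefore at least a positive absolute multiple of $k$. There are at least $N/(8k)$ blocks, and Lemma B.1 gives the claim.

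(ii) This instance has no blocks. Let all initial prices equal 3. With independent standard Brownian motions $Z_l$ and $Z_l'$, set, for $l\ge1$,

$$z_{2l-1}:=\frac{Z_l}{\sqrt N},\qquad z_{2l}:=\frac1N\sum_{h=1}^l(Z_h+Z_h').$$

These drivers are linearly independent and have variance at most 1 up to time $N$. The instance is thus standard, and $V_0\le\sum_i\mathbb E[s_i]=3N$.

Let $\lambda_j$ be the mean of driver $j$ in the surrogate market. It does not change after the price has entered, and it is zero for $j\le k$.

An odd maturity $j>k$ enters at stage $j-k$ and is independent of the window. By (B8), $\lambda_j=(j-k)/(2N)$.

For even $j>k$, we have $z_j=z_{j-2}+z_{j-1}/\sqrt N+Z'_{j/2}/N$. Because $k\ge2$, the window at entry contains maturities $j-2$ and $j-1$. It is independent of $Z'_{j/2}$. Hence (B8) gives

$$\lambda_j\ge\lambda_{j-2}+\lambda_{j-1}/\sqrt N.$$

Let $m\ge N-2$ be the last even maturity. Summing these inequalities gives, for $N\ge100k$,

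$$\lambda_m\ge\frac{1}{2N^{3/2}}\sum_{\substack{k<j<m\\ j\text{ odd}}}(j-k)\ge\frac{(N-k-3)^2}{8N^{3/2}}\ge\frac{\sqrt N}{10}.$$

Buying in stage 0 and selling in stage $m$ is feasible in the surrogate market. By Jensen's inequality, $\phi_0\ge3e^{\lambda_m-1/2}-5$. This exceeds $e^{\sqrt N/10}$ when $C$ is large. □
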